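\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[numbers]{natbib}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem*{restate}{Restatement}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cR}{\mathcal R}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\diag}{diag}

\title{An Elementary Proof of the Transfer Guarantee\\ for $\ell_2$-Adversarial Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Models trained adversarially on source data often transfer well to new tasks. Deng, Zhang, Vodrahalli, Kawaguchi and Zou (2021) gave an explanation in a linear model: by their main theorem, $\ell_2$-adversarial training learns the shared representation at a rate set by the strong source tasks alone. Their argument uses a Davis--Kahan theorem, repeated chaining and an alignment of bases. We give a proof of about one page that needs none of these and quotes nothing beyond the spectral theorem and the inequalities of Jensen and Markov. It yields the same representation rate under fewer hypotheses, and an excess risk that is quadratic in the representation error. We also show that the published statement is false in two extreme regimes, one affecting its failure probability and the other its risk bound. Our theorem gives the published statement outside these regimes and a corrected statement inside them.
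\end{abstract}

\section{Introduction}

In fixed-feature transfer learning, a representation is learned from plentiful source data and then frozen, and a small predictor is fitted on top of it from scarce target data. Experiments show that this works better when the source model is trained against adversarial perturbations \cite{salman,utrera}. Deng et al.\ \cite{deng} studied the effect for binary classification tasks whose class means lie in a common low-dimensional subspace. Their main result \cite[Theorem 1]{deng} concerns source tasks with two levels of signal. An $\ell_2$ attack of intermediate size erases the weak tasks, and the bound on the subspace error improves by the signal strength of the others. The mechanism is simple, and the aim of this paper is a proof that is equally simple.

Our \textbf{first contribution} is a short, self-contained proof. The algorithm applies an SVD to empirical class means, each divided by its own random length. We put these random lengths into the \emph{signal} matrix, where they leave the column space unchanged. A dimension count then bounds the representation error, and the Pythagorean theorem turns that bound into a risk bound. All the probability is in one tail inequality, which we prove in a few lines.

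Our \textbf{second contribution} concerns the statement. Read literally, the published theorem cannot be proved. Its failure probability is wrong when the sample size is super-exponential in the dimension and the attack size is at the edge of its permitted interval. Its risk bound is wrong when the target sample is very large and the target signal far exceeds the source signals. We give a counterexample for each. Our theorem covers every parameter value allowed in \cite{deng}, and it implies the published conclusions outside these two regimes.

\paragraph{Related Work}
The closest work is \cite{deng}, which contains the only earlier argument for this theorem that we know of. The model, the algorithm and the closed form of the adversarial classifier (Step 1 of our proof) come from there. Shared linear representations were analyzed earlier for regression \cite{tripuraneni,du}, where a target risk quadratic in the subspace error is familiar. SVDs of single-task regression estimates are studied in \cite{tian,huang}.

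The two general devices we use are known, and we prove the versions we need. Bounding a subspace error through the residual of a truncated SVD is the method of Luo, Han and Zhang \cite[Theorems 2 and 5]{luo}; it is applied to multi-task regression in \cite[Proposition 7]{huang}. Bounding an operator norm by averaging over two balls is taken from Zhivotovskiy \cite[Section 2.1]{zhiv}, who builds on Catoni and Giulini \cite{catoni}; see \cite{liu} for another net-free proof of such bounds. What we add is the reduction of the theorem to these devices, together with the corrections and counterexamples.

\section{Preliminaries and model setup}

\paragraph{Notation.}
We write $[T]=\{1,\dots,T\}$, $\|\cdot\|$ for the Euclidean and operator norms, and $\sigma_k$ for the $k$-th largest singular value. Constants hidden in $\lesssim$, $\gtrsim$ and $O(\cdot)$ depend only on the constants in the hypotheses. If $W,B\in\R^{p\times r}$ have orthonormal columns, $\Theta(W,B)$ is the diagonal matrix of principal angles $\arccos\sigma_k(W^\top B)$. The matrix $(I-WW^\top)B$ has Gram matrix $I_r-B^\top WW^\top B$, so its singular values are the sines of these angles. In particular,
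\begin{equation}\label{eq:sin}
\|\sin\Theta(W,B)\|_F\le\sqrt r\,\|(I-WW^\top)B\|.
\end{equation}

\paragraph{Data generating processes.}
We use the model of \cite{deng}. Tasks $1,\dots,T$ are the sources and task $T+1$ is the target. The data sets are independent, and task $t$ has $n_t$ i.i.d.\ examples
\[
x_i^{(t)}=y_i^{(t)}\mu_t+\eta_i^{(t)},\qquad y_i^{(t)}\in\{-1,1\},\qquad \mu_t=Ba_t .
\]
Here $B\in\R^{p\times r}$ has orthonormal columns and $a_t\in\R^r$. The noise is independent of the label and satisfies $\E\exp\langle v,\eta_i^{(t)}\rangle\le\exp(\rho^2\|v\|^2/2)$ for all $v$, where $\rho$ is a constant. We put
\[
n=\min_{t\in[T]}n_t,\qquad m=n_{T+1},\qquad \alpha=\|a_{T+1}\|,
\]
and assume throughout, as in \cite[Theorem 1]{deng}, that $\alpha\gtrsim1$ and $2r\le\min\{p,T\}$. Let $\hat\mu_t=n_t^{-1}\sum_i y_i^{(t)}x_i^{(t)}$ and $z_t=\hat\mu_t-\mu_t$. Conditioning on the labels and multiplying the moment generating functions gives
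\begin{equation}\label{eq:mgf}
\E\exp\langle v,z_t\rangle\le\exp\big(\rho^2\|v\|^2/(2n_t)\big).
\end{equation}

\paragraph{Loss functions and problem setup.}
A predictor consists of $W\in\R^{p\times r}$ with orthonormal columns and $w\in\R^r$ with $\|w\|\le1$. Its loss on $(x,y)$ is $-y\langle Ww,x\rangle$. The expected target loss is $-\langle Ww,\mu_{T+1}\rangle$, whose minimum is $-\alpha$. The \emph{excess risk} is therefore
\[
\cR(W,w)=\alpha-\langle w,W^\top\mu_{T+1}\rangle .
\]

\section{The Transfer Guarantee Has an Elementary Proof}

This section recalls the algorithm and the published claim, states our theorem, and compares the two proofs.

\subsection{Representation learning algorithm}

Algorithm~\ref{alg} is Algorithm 2 of \cite{deng} with $\ell_2$ attacks. Ties may be broken arbitrarily.

\begin{algorithm}[tbh]
\caption{$\ell_2$-adversarial learning of a linear representation \cite{deng}}\label{alg}
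\textbf{Input:} the $T+1$ data sets and an attack size $\varepsilon$.

Step 1: For $t\in[T]$, compute
\[
\hat\beta_t\in\argmin_{\|\beta\|\le1}\ \max_{\|\delta_i\|\le\varepsilon}\ \frac1{n_t}\sum_{i=1}^{n_t}-y_i^{(t)}\langle\beta,x_i^{(t)}+\delta_i\rangle .
\]

Step 2: Let $\hat W$ consist of the top $r$ left singular vectors of $[\hat\beta_1,\dots,\hat\beta_T]$.

Step 3: Minimize the empirical target loss: $\hat w\in\argmin_{\|w\|\le1}-\langle\hat Ww,\hat\mu_{T+1}\rangle$.

\textbf{Return} $\hat W,\hat w$.
\end{algorithm}

\begin{assumption}[Two signal levels]\label{ass:snr}
There is a partition $[T]=S_1\cup S_2$ with $\|a_t\|\asymp1$ on $S_1$ and $\|a_t\|\gtrsim\alpha_T$ on $S_2$, where $\alpha_T\gtrsim1$.
\end{assumption}

\begin{assumption}[Diversity of the strong tasks]\label{ass:div}
The matrix $M_{S_2}=[a_t/\|a_t\|]_{t\in S_2}$ satisfies $\sigma_r(M_{S_2})^2\gtrsim T/r$.
\end{assumption}

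\begin{remark}
Both follow from Assumptions 2 and 3 of \cite{deng}. Those also require $\alpha_T\to\infty$, $|S_2|\asymp T$ and diversity of the full set of tasks, which we do not use.
\end{remark}

For a constant $c_3$ and $h\ge0$, define the interval of attack sizes
\[
I(h)=\Big[\max_{t\in S_1}\|a_t\|+c_3\sqrt{h/n},\ \ \min_{t\in S_2}\|a_t\|-c_3\sqrt{h/n}\Big],
\]
where an empty maximum is $0$. The published theorem assumes, for suitable constants $c_1,c_2,c_3$, that
\begin{equation}\label{eq:hyp}
n>c_1\max\Big\{r^2,\frac r{\alpha_T}\Big\}\max\Big\{p\log T,\frac{\log n}T,1\Big\},\qquad
n>c_2(\alpha\alpha_T)^2rm,\qquad \varepsilon\in I(p\log T).
\end{equation}
It asserts that, with probability $1-O(n^{-100})$,
\begin{align}
\|\sin\Theta(\hat W,B)\|_F&\lesssim\frac r{\alpha_T}\left(\sqrt{\frac1n}+\sqrt{\frac p{nT}}+\sqrt{\frac{\log n}{nT}}\right),\label{eq:rep}\\
\cR(\hat W,\hat w)&\lesssim\alpha\sqrt{\frac{r+\log n}m}+\frac r{\alpha_T}\sqrt{\frac p{nT}}.\label{eq:oldrisk}
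\end{align}

\subsection{How one tail bound controls representation and risk}

The only probabilistic input is the following lemma. It covers vectors as the case $k=1$.

\begin{lemma}\label{lm:tail}
Let $s>0$, and let $X$ be a random $d\times k$ matrix such that $\E\exp(u^\top Xv)\le\exp(s^2\|u\|^2\|v\|^2/2)$ for all $u,v$. Then $\Prob(\|X\|\ge x)\le2^{d+k}\exp(-x^2/(32s^2))$ for all $x>0$.
\end{lemma}

Three applications of the lemma, followed by linear algebra, give the main result.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:snr} and \ref{ass:div} hold, and let $c_3=60\rho$, $h\ge p\log T$ and $\varepsilon\in I(h)$. With probability at least $1-2n^{-100}-e^{-100h}$, the representation bound \eqref{eq:rep} holds. If $n>c_2(\alpha\alpha_T)^2rm$, then on the same event
\begin{equation}\label{eq:risk}
\cR(\hat W,\hat w)\lesssim\alpha\sqrt{\frac{r+\log n}m}+\frac{\alpha rp}{\alpha_T^2\,nT}.
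\end{equation}
\end{theorem}

In the form used in \cite{deng}, this reads as follows.

\begin{corollary}\label{cor}
Let Assumptions \ref{ass:snr} and \ref{ass:div} and conditions \eqref{eq:hyp} hold, with $c_3=60\rho$ and any constants $c_1,c_2>0$.

(a) Bound \eqref{eq:rep} holds with probability at least $1-2n^{-100}-T^{-100p}$. It holds with probability at least $1-3n^{-100}$ if $n\le T^p$ or $\varepsilon\in I(\log n)$.

(b) On the same event, \eqref{eq:oldrisk} holds with its last term multiplied by $\kappa=(\alpha/\alpha_T)\sqrt{p/(nT)}$. It holds exactly as written if $\kappa\lesssim1$, in particular if $\alpha\lesssim r\alpha_T\sqrt{T\log T}$. It also holds as written, for every $\alpha$, if $m\lesssim\alpha_T^4T^2$.
\end{corollary}

\begin{remark}
When $\alpha\lesssim\alpha_T$, we have $\kappa\lesssim1/(r\sqrt{T\log T})$, so the last term of the published risk bound improves by this factor.
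\end{remark}

\noindent\textbf{This proof vs.\ the original proof:}
After the closed form for $\hat\beta_t$, the argument in \cite[Appendices A--C]{deng} has four components. Each is removed here or replaced by something elementary.
\begin{enumerate}
\item It replaces the columns $\hat\mu_t/\|\hat\mu_t\|$ by $\hat\mu_t/\|\mu_t\|$, on the ground that rescaling columns preserves left singular vectors. This step is invalid when the rank exceeds $r$: the matrices $\diag(2,1)$ and $\diag(2,1)\diag(1,3)$ have orthogonal top singular vectors. We work with the matrix that the algorithm actually decomposes.
\item It invokes the Davis--Kahan variant of \cite{yu}. That inequality creates a second-order noise term, which must be absorbed by a sample size condition. It also calls for $\sigma_1(M_{S_2})\lesssim\sigma_r(M_{S_2})$, which the assumptions do not give for growing $r$, since half of the columns may coincide. Our dimension count needs neither condition.
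\item It appeals to chaining, twice for the source noise and once for the target noise. We use Lemma~\ref{lm:tail}, which needs no chaining, nets or covering numbers.
\item It rotates $B$ toward $\hat W$ and compares two normalized target classifiers. We use only the optimality of $\hat w$ and the Pythagorean theorem.
\end{enumerate}

\section{The Two Corrections Are Necessary}

Corollary~\ref{cor} departs from the published statement only when $n>T^p$ and $\varepsilon$ is within $c_3\sqrt{\log n/n}$ of an end of its interval, or when $\kappa$ and $m/(\alpha_T^4T^2)$ are both large. The published statement has counterexamples in each regime.

\begin{proposition}\label{prop}
Fix any $c_1,c_2,c_3>0$ and any even $T\ge4$, and let $r=1$ and $\alpha_T=T$. For each statement below there are Gaussian instances, indexed by $n\to\infty$, that satisfy it together with \eqref{eq:hyp} and Assumptions 2 and 3 of \cite{deng}.

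(a) The right side of \eqref{eq:rep} tends to $0$, yet $\|\sin\Theta(\hat W,B)\|_F\ge1/\sqrt2$ with probability bounded away from $0$.

(b) With probability tending to $1$, $\cR(\hat W,\hat w)\ge\alpha p/(4\alpha_T^2nT)$. The ratio of this lower bound to the right side of \eqref{eq:oldrisk} tends to infinity.
\end{proposition}

\begin{remark}
Since $T$ is arbitrary, both failures persist as $T\to\infty$ if $n$ grows fast enough. In (b) the target signal grows with $m$, which \cite{deng} explicitly permits. Part (b) also shows that the last term of \eqref{eq:risk} is attained, up to a constant, in these instances.
\end{remark}

\section{Discussion}

The transfer guarantee rests on three facts. The attack deletes the weak tasks. Normalizing a strong task divides its noise by a factor of order at least $\alpha_T$ and keeps its signal in the shared subspace. Finally, a subspace at angle $\theta$ from the target mean retains a fraction $\cos\theta$ of its length, so the loss is quadratic in $\theta$.

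\textbf{Limitations.}
We treat the $\ell_2$ theorem of \cite{deng} in its linear model, and make no claim about the separate results there on $\ell_\infty$ attacks and pseudo-labeling. Like the original, our theorem is an upper bound for adversarial training and contains no lower bound for standard training.

\begin{thebibliography}{99}
\bibitem{catoni} O. Catoni and I. Giulini. Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747, 2017.
\bibitem{deng} Z. Deng, L. Zhang, K. Vodrahalli, K. Kawaguchi and J. Zou. Adversarial training helps transfer learning via better representations. \emph{NeurIPS}, 2021. arXiv:2106.10189.
\bibitem{du} S. S. Du, W. Hu, S. M. Kakade, J. D. Lee and Q. Lei. Few-shot learning via learning the representation, provably. \emph{ICLR}, 2021.
\bibitem{huang} Y. Huang, Y. Feng and Z. Ying. Robust and adaptive spectral method for representation multi-task learning with contamination. arXiv:2509.06575, 2025.
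\bibitem{liu} Z. Liu, S. Power and Y. Chen. A new proof of sub-Gaussian norm concentration inequality. arXiv:2503.14347, 2025.
\bibitem{luo} Y. Luo, R. Han and A. R. Zhang. A Schatten-$q$ low-rank matrix perturbation analysis via perturbation projection error bound. arXiv:2008.01312, 2020.
\bibitem{salman} H. Salman, A. Ilyas, L. Engstrom, A. Kapoor and A. Madry. Do adversarially robust ImageNet models transfer better? \emph{NeurIPS}, 2020.
\bibitem{tian} Y. Tian, Y. Gu and Y. Feng. Learning from similar linear representations: Adaptivity, minimaxity, and robustness. arXiv:2303.17765, 2023.
\bibitem{tripuraneni} N. Tripuraneni, C. Jin and M. I. Jordan. Provable meta-learning of linear representations. \emph{ICML}, 2021.
\bibitem{utrera} F. Utrera, E. Kravitz, N. B. Erichson, R. Khanna and M. W. Mahoney. Adversarially-trained deep nets transfer better: Illustration on image classification. \emph{ICLR}, 2021.
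\bibitem{yu} Y. Yu, T. Wang and R. J. Samworth. A useful variant of the Davis--Kahan theorem for statisticians. \emph{Biometrika}, 102(2):315--323, 2015.
\bibitem{zhiv} N. Zhivotovskiy. Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle. arXiv:2108.08198, 2021.
\end{thebibliography}

\newpage
\appendix
\noindent\textbf{\Large Appendix}

\paragraph{Outline}
Sections~\ref{app:tail} and \ref{app:main} contain the whole proof of the main theorem. Section~\ref{app:cor} converts it to the published form. Section~\ref{app:counter} gives the counterexamples, on which the other proofs do not depend.

\section{Proof of Lemma \ref{lm:tail}}\label{app:tail}

\begin{proof}
Draw $U$ and $V$ uniformly from the unit balls of $\R^d$ and $\R^k$, independently of each other and of $X$. Fix $X$, and take unit vectors $u,v$ with $u^\top Xv=\|X\|$. The balls of radius $1/2$ about $u/2$ and $v/2$ lie inside the unit balls, so $(U,V)$ falls in their product with probability $2^{-d-k}$. Given this event, $U$ and $V$ are independent with means $u/2$ and $v/2$. Jensen's inequality therefore gives, for $\lambda>0$,
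\[
\E_{U,V}\,e^{\lambda U^\top XV}\ge2^{-d-k}e^{\lambda\|X\|/4}.
\]
Averaging over $X$ and using the hypothesis, we get $\E e^{\lambda\|X\|/4}\le2^{d+k}e^{\lambda^2s^2/2}$. Markov's inequality with $\lambda=x/(4s^2)$ finishes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{restate}[Theorem \ref{thm:main}]
Under Assumptions \ref{ass:snr} and \ref{ass:div}, let $c_3=60\rho$, $h\ge p\log T$ and $\varepsilon\in I(h)$. With probability at least $1-2n^{-100}-e^{-100h}$, bound \eqref{eq:rep} holds, and so does \eqref{eq:risk} if $n>c_2(\alpha\alpha_T)^2rm$.
\end{restate}

\begin{proof}
Put $Z=[z_t]_{t\in S_2}$ and $\zeta=\hat W^\top z_{T+1}$. By \eqref{eq:mgf}, Lemma~\ref{lm:tail} applies to each source error $z_t$ with $s^2=\rho^2/n$. It applies to $Z$ with the same $s$, because $u^\top Zv=\sum_t\langle v_tu,z_t\rangle$ has independent terms. Conditionally on $\hat W$, which is independent of $z_{T+1}$, it applies to $\zeta\in\R^r$ with $s^2=\rho^2/m$. Since $60^2/32>112$, the bounds
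\begin{equation}\label{eq:event}
\max_{t\in[T]}\|z_t\|<c_3\sqrt{\frac hn},\qquad
\|Z\|<c_3\sqrt{\frac{p+T+\log n}n},\qquad
\|\zeta\|<c_3\sqrt{\frac{r+\log n}m}
\end{equation}
fail with probabilities at most $e^{-100h}$, $n^{-100}$ and $n^{-100}$, respectively. For the first we used a union bound and $T2^{p+1}\le T^{2p}\le e^{2h}$. From now on assume \eqref{eq:event}.

\medskip
\noindent\emph{Step 1: the attack keeps exactly the strong tasks.}
The inner maximum in Algorithm~\ref{alg} equals $-\langle\beta,\hat\mu_t\rangle+\varepsilon\|\beta\|$. Hence $\hat\beta_t=0$ if $\|\hat\mu_t\|<\varepsilon$, and $\hat\beta_t=\hat\mu_t/\|\hat\mu_t\|$ if $\|\hat\mu_t\|>\varepsilon$. By \eqref{eq:event} and $\varepsilon\in I(h)$, the first case holds on $S_1$ and the second on $S_2$.

Let $a=\min_{t\in S_2}\|a_t\|$. As $I(h)$ is nonempty, $c_3\sqrt{h/n}\le a/2$. So $\frac12\|a_t\|\le\|\hat\mu_t\|\le\frac32\|a_t\|$ on $S_2$, and the nonzero columns form the matrix
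\[
G=[\hat\beta_t]_{t\in S_2}=BM_{S_2}D+E,\qquad
D=\diag\Big(\frac{\|a_t\|}{\|\hat\mu_t\|}\Big),\qquad
E=Z\diag\Big(\frac1{\|\hat\mu_t\|}\Big),
\]
where the diagonal entries of $D$ are at least $2/3$ and $\|E\|\le2\|Z\|/a$.

\medskip
\noindent\emph{Step 2: a dimension count bounds the representation error.}
The columns of $\hat W$ are the first $r$ vectors of an orthonormal eigenbasis $u_1,\dots,u_p$ of $GG^\top$, ordered by decreasing eigenvalue. Since $B$ has only $r$ columns, the span of $u_1,\dots,u_{r+1}$ contains a unit vector $u$ with $B^\top u=0$. Every unit vector $v$ with $\hat W^\top v=0$ lies in the span of $u_{r+1},\dots,u_p$, so
\[
\|G^\top v\|\le\|G^\top u_{r+1}\|\le\|G^\top u\|=\|E^\top u\|\le\|E\| .
\]
Consequently
\[
\tfrac23\,\sigma_r(M_{S_2})\,\|B^\top v\|\le\|DM_{S_2}^\top B^\top v\|=\|(G-E)^\top v\|\le2\|E\| .
\]
Maximizing over $v$, and using \eqref{eq:event} and the two assumptions, we obtain
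\begin{equation}\label{eq:delta}
\Delta:=\|(I-\hat W\hat W^\top)B\|\le\frac{6\|Z\|}{a\,\sigma_r(M_{S_2})}\lesssim\frac1{\alpha_T}\sqrt{\frac{r(p+T+\log n)}{nT}} .
\end{equation}
By \eqref{eq:sin}, this proves \eqref{eq:rep}.

\medskip
\noindent\emph{Step 3: the Pythagorean theorem bounds the risk.}
Let $b=\hat W^\top\mu_{T+1}$. The component of $\mu_{T+1}=Ba_{T+1}$ orthogonal to $\hat W$ has length at most $\alpha\Delta$, and $\Delta\le1$. Thus $\|b\|\ge\alpha\sqrt{1-\Delta^2}\ge\alpha(1-\Delta^2)$. Since $\hat w$ maximizes $\langle w,b+\zeta\rangle$ over the unit ball, $\langle\hat w,b\rangle\ge\|b+\zeta\|-\|\zeta\|\ge\|b\|-2\|\zeta\|$. Therefore
\begin{equation}\label{eq:pyth}
\cR(\hat W,\hat w)=\alpha-\langle\hat w,b\rangle\le\alpha\Delta^2+2\|\zeta\| .
\end{equation}
Write $\xi=(r+\log n)/m$. If $n>c_2(\alpha\alpha_T)^2rm$, then $r/(\alpha_T^2n)\lesssim1/m$, and \eqref{eq:delta} gives $\Delta^2\lesssim rp/(\alpha_T^2nT)+\xi$. Because $\Delta\le1$, we may replace $\xi$ here by $\min\{1,\xi\}\le\sqrt\xi$. Also $\|\zeta\|\lesssim\sqrt\xi\lesssim\alpha\sqrt\xi$. Substituting both bounds into \eqref{eq:pyth} proves \eqref{eq:risk}.
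\end{proof}

\section{Proof of Corollary \ref{cor}}\label{app:cor}

\begin{proof}
For (a), apply Theorem~\ref{thm:main} with $h=\log n$ if $n>T^p$ and $\varepsilon\in I(\log n)$, and with $h=p\log T$ otherwise.

For (b), the last term of \eqref{eq:risk} equals $\kappa$ times the last term of \eqref{eq:oldrisk}. The first condition in \eqref{eq:hyp} gives $p/n\lesssim1/(r^2\log T)$, so $\kappa\lesssim\alpha/(r\alpha_T\sqrt{T\log T})$. It also bounds the last term of \eqref{eq:risk} by $O(\alpha/(\alpha_T^2T))$. When $m\lesssim\alpha_T^4T^2$, this is $O(\alpha/\sqrt m)$ and is absorbed by the first term.
\end{proof}

\section{Proof of Proposition \ref{prop}}\label{app:counter}

\begin{proof}
Write $T=2k$. Take $k$ tasks with $a_t=1$ and $k$ tasks with $a_t=\alpha_T=T$, all with $n_t=n$. Let the noise be $N(0,I_p)$, so that $z_1,\dots,z_T$ are independent $N(0,I_p/n)$ vectors. Every $a_t/\|a_t\|$ equals $1$, so the assumptions of \cite{deng} on signal levels and diversity hold. All limits below are taken as $n\to\infty$ with $T$ fixed.

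\medskip
\noindent(a) Let $p=2$, $\alpha=m=1$ and $\varepsilon=T-c_3\sqrt{2\log T/n}$. Conditions \eqref{eq:hyp} hold for large $n$, and the right side of \eqref{eq:rep} tends to $0$. On $S_1$, $\|\hat\mu_t\|\to1$ in probability. On $S_2$, the variables $\sqrt n(\|\hat\mu_t\|-T)$ are independent and converge in law to $N(0,1)$. Hence, for every unit vector $B$,
\[
\Prob(\hat\beta_1=\dots=\hat\beta_T=0)\longrightarrow q:=\Phi\big(-c_3\sqrt{2\log T}\big)^k>0,
\]
where $\Phi$ is the standard normal distribution function. On this event the SVD receives the zero matrix. It returns a unit vector $w_0$, possibly random, whose law does not depend on $B$. The squared sines of the angles from $w_0$ to the coordinate vectors $e_1$ and $e_2$ sum to $1$. So for one choice of $B\in\{e_1,e_2\}$, the error is at least $1/\sqrt2$ with probability at least $q/2-o(1)$.

\medskip
\noindent(b) Fix $\tau\in(0,1)$ with $\max\{c_1,c_3^2\}\,\tau\log T<1$, and let
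\[
p=\lfloor\tau n\rfloor,\qquad \alpha=m=\lfloor n^{1/4}\rfloor,\qquad \varepsilon=2,\qquad B=e_1 .
\]
Conditions \eqref{eq:hyp} hold for large $n$. The right side of \eqref{eq:oldrisk} is $\alpha\sqrt{(1+\log n)/m}+O(1)=o(\alpha)$.

By the law of large numbers, $\langle z_t,e_1\rangle\to0$ and $\langle z_s,z_t\rangle\to\tau\mathbf 1_{\{s=t\}}$ in probability for $s,t\in[T]$. Thus $\|\hat\mu_t\|^2$ tends to $1+\tau<\varepsilon^2$ on $S_1$ and to $T^2+\tau>\varepsilon^2$ on $S_2$. With probability tending to $1$, $\hat W$ is then a top left singular vector of $G=[\hat\mu_t/\|\hat\mu_t\|]_{t\in S_2}$. With $\mathbf 1\in\R^k$ the all-ones vector, the same limits give
\[
\|G^\top e_1\|^2\to\frac{kT^2}{T^2+\tau},\qquad
\|G\|^2\ge\frac{\|G\mathbf 1\|^2}k\to\frac{kT^2+\tau}{T^2+\tau}.
\]
Since $\hat W=Gv/\|G\|$ for a unit vector $v$, we have $|\langle\hat W,e_1\rangle|\le\|G^\top e_1\|/\|G\|$. It follows that
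\[
\frac{\cR(\hat W,\hat w)}\alpha\ge1-|\langle\hat W,e_1\rangle|\ge\frac{1-\langle\hat W,e_1\rangle^2}2\ge\frac{\tau}{2(kT^2+\tau)}-o_{\Prob}(1).
\]
Now $kT^2+\tau\le T^3=\alpha_T^2T$ and $p/n\le\tau$. So $\cR(\hat W,\hat w)\ge\alpha p/(4\alpha_T^2nT)$ with probability tending to $1$. This lower bound is asymptotic to a fixed positive multiple of $\alpha$, while the right side of \eqref{eq:oldrisk} is $o(\alpha)$.
\end{proof}

\end{document}
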